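\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\pin}{p_{\text{in}}}
\newcommand{\pout}{p_{\text{out}}}
\newcommand{\nin}{n_{\text{in}}}
\newcommand{\nout}{n_{\text{out}}}
\newcommand{\Vin}{\mathcal{V}_{\text{in}}}
\newcommand{\Vout}{\mathcal{V}_{\text{out}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\onein}{\mathbf{1}_{\text{in}}}
\newcommand{\oneout}{\mathbf{1}_{\text{out}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
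\newcommand{\bz}{\mathbf{z}}
\newcommand{\bdel}{\bm{\delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ropt}{\mathcal{R}_{\text{opt}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ra}{\rightarrow}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An Elementary Proof and a Correction of the Phase Transition for Deep Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fiedler vector of a graph with two blocks separates the blocks when it is
nearly constant on each of them. The main theorem of Chen and Hero's
\emph{Deep Community Detection} asserts a phase transition for a stochastic
block model: below a threshold the Fiedler vector separates the blocks, and
above it the sum of its entries over each block tends to zero. This paper
proves both conclusions, almost surely and with their original normalizations,
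on the two sides of the explicit threshold $\min\{\pin,\pout\}$, provided that
the probability of an edge between the blocks is a parameter of its own. The
proof reads both conclusions off the eigenvalue equation, and its probabilistic
inputs are Hoeffding's inequality and the central limit theorem. A change in the
statement is unavoidable. The printed theorem sets the probability between the
blocks equal to $\pout$, which places every model with $0<\pout<\pin$ exactly at
the threshold, and we prove that both conclusions are false there. For the
printed model we prove the second conclusion wherever it is true, and a
normalized form of it for all $0<\pout<1$.
\end{abstract}

\section{Introduction}
\label{sec_intro}

In network analysis, a tightly connected group of nodes is often hidden by edges
to nodes that belong to no group. Chen and Hero \cite{CH} call such a group a
deep community. They search for it by deleting the nodes or edges across which
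the Fiedler vector \cite{Fiedler} varies most, a score named local Fiedler
vector centrality (LFVC). Their detection claim rests on a phase transition
theorem for a stochastic block model (SBM) \cite[Theorem~5]{CH}, which is the
subject of this paper.

The argument in \cite{CH} combines Lagrange multipliers, Lata{\l}a's theorem,
Talagrand's inequality and a perturbation theorem for singular vectors. It
arrives at two cases, and it infers a threshold between them by analogy with
interconnected networks \cite{RA}. A companion paper \cite{CH2} applies the same
argument when the edges between the blocks have their own probability. It gives
bounds on the threshold that meet when the blocks have equal size. For unequal
blocks, the threshold $\min\{\pin,\pout\}$ was found in a mean field
approximation by Rapisardi \emph{et al.} \cite{Rapisardi}.

Rigorous entrywise results below the threshold are due to Deng, Ling and
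Strohmer \cite{DLS}, with a semirandom extension by Bhaskara \emph{et al.}
\cite{Bhaskara}. These works treat blocks of equal size, reach much sparser
graphs than we do, and use the Davis--Kahan theorem and leave-one-out estimates.
We share with \cite{DLS} the idea of solving the $i$-th eigenvalue equation for
the $i$-th entry. On the negative side, von Luxburg, Belkin and Bousquet
\cite{LBB} showed that unnormalized spectral clustering can fail when the
eigenvalue lies in the range of the degrees. Campbell, Luh and O'Rourke
\cite{CLO} proved that extreme degrees govern the algebraic connectivity of a
dense Erd\H{o}s--R\'enyi graph. The same mechanism drives our results at and
above the threshold, although we use no theorem from these papers.

In this paper, the phase transition is derived from one equation. Below the
threshold we divide the eigenvalue equation by its diagonal coefficient, and
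above the threshold we sum it over a block. No perturbation theorem,
leave-one-out estimate or singular vector analysis is needed, and the threshold
comes out explicitly. The complete proof occupies Appendices
\ref{app_noise}--\ref{app_phase}.

We do not prove \cite[Theorem~5]{CH} word for word, because it is false for
every $\pin>0$. Theorem~\ref{thm_phase} proves both of its conclusions,
unweakened, in the SBM with three parameters, which contains the model of
\cite{CH}. Theorem~\ref{thm_restricted} shows that the cases of the printed
statement left over by Theorem~\ref{thm_phase} are false, apart from two
degenerate endpoints. This disproof is not used in proving the phase transition.

Sec.~\ref{sec_model} describes the model and gives two lemmas.
Sec.~\ref{sec_phase} states the phase transition and its consequences for the
model of \cite{CH}. Sec.~\ref{sec_greedy} briefly treats the other guarantee of
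\cite{CH}, on greedy removals, and Sec.~\ref{sec_con} concludes. Matrices and
vectors are in boldface and sets are calligraphic. We write $\|\cdot\|_k$ for
the $\ell_k$ norm, $\|\cdot\|$ for the spectral norm, $\one$ for the vector of
ones and $\preceq$ for the positive semidefinite order. The letter $\kappa$
denotes a positive constant that does not depend on $n$.

\section{The Fiedler Vector and the Stochastic Block Model}
\label{sec_model}

\subsection{The model}
Split $n$ nodes into blocks $\Vin$ and $\Vout$, with indicator vectors
$\onein,\oneout\in\mathbb{R}^n$ and sizes $\nin,\nout$. We let $n\ra\infty$ with
$\nin/\nout\ra c\in(0,\infty)$. Edges are present independently, with fixed
probabilities
\begin{align}
\label{eqn_SBM}
\bordermatrix{~ & \Vin & \Vout \cr
 \Vin & \pin & p \cr
 \Vout & p & \pout \cr}.
\end{align}
The \emph{restricted} model of \cite{CH} is the case $p=\pout$. All almost sure
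statements below follow from the Borel--Cantelli lemma, so they hold however the
graphs for different $n$ are coupled.

Let $\bA$ be the adjacency matrix, $d_i$ the degrees and $\bL=\diag(d_i)-\bA$
the Laplacian. The algebraic connectivity is
\begin{align}
\label{eqn_rayleigh}
\lambda=\lambda_2(\bL)=\min_{\|\bx\|_2=1,~\bx\perp\one}\bx^T\bL\bx,
\end{align}
and a Fiedler vector $\by$ is any minimizer. Applying (\ref{eqn_rayleigh}) to
the centered indicator of node $i$ gives Fiedler's bound \cite{Fiedler}
\begin{align}
\label{eqn_degree}
\lambda\leq \frac{n}{n-1}\,d_i\leq d_i+1 .
\end{align}
We write $s=\onein^T\by=-\oneout^T\by$ for the block sum.

\subsection{The eigenvalue equation}
Let $\bP$ be the $n\times n$ matrix that is constant on each of the four blocks,
diagonal included, with the values (\ref{eqn_SBM}). Its row sums are
\begin{align}
\label{eqn_theta}
\theta_i=\begin{cases}
np+\nin(\pin-p), & i\in\Vin,\\
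np+\nout(\pout-p), & i\in\Vout.
\end{cases}
\end{align}
The noise is described by
\begin{align*}
\bW&=\bA-\bP, & \bdel&=\bW\one,\\
\bN&=\diag(\bdel)-\bW, & \bw&=\bN\onein .
\end{align*}
Thus $d_i=\theta_i+\delta_i$ and $\bN\one=\mathbf{0}$. The vector $\bw$ equals
$\bW\oneout$ on $\Vin$ and $-\bW\onein$ on $\Vout$. Since
$\bL=\diag(\theta_i)-\bP+\bN$, the equation $\bL\by=\lambda\by$ reads
\begin{align}
\label{eqn_key}
(\theta_i-\lambda)\,y_i=(\bP\by)_i-(\bN\by)_i .
\end{align}
Here $(\bP\by)_i$ equals $(\pin-p)s$ on $\Vin$ and $(p-\pout)s$ on $\Vout$.
Summing (\ref{eqn_key}) over $\Vin$ gives
\begin{align}
\label{eqn_sum}
(\lambda-np)\,s=\bw^T\by .
\end{align}

\subsection{Noise and minimum degree}
Two standard estimates supply all the probability needed for the phase
transition. The first bounds the noise.

\begin{lemma}
\label{lem_noise}
There is an absolute constant $C$ such that, outside an event of probability
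$O(n^{-2})$,
\begin{align*}
\|\bW\|\leq 9\sqrt{n},\quad
\|\bW\onein\|_6+\|\bW\oneout\|_6\leq Cn^{2/3}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_noise}.
\end{proof}

By H\"older's inequality it follows that, almost surely, both $\bx=\bdel$ and
$\bx=\bw$ satisfy
\begin{align}
\label{eqn_norms}
\|\bx\|_2=O(n),~~\|\bx\|_4=O(n^{3/4}),~~\|\bx\|_\infty=O(n^{2/3}).
\end{align}
In particular $\|\bN\|=O(n^{2/3})$. The second lemma concerns the smallest
coefficient on the left of (\ref{eqn_key}),
\begin{align*}
\gamma=\theta_{\min}-\lambda,\qquad \theta_{\min}=\min_i\theta_i .
\end{align*}

\begin{lemma}
\label{lem_gap}
If $0<p<1$, then $\gamma/\sqrt{n}\ra\infty$ almost surely.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_gap}.
\end{proof}

\section{Phase Transition in the Stochastic Block Model}
\label{sec_phase}

The two conclusions of \cite[Theorem~5]{CH} are the following.
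\begin{itemize}
\item \textbf{Separation} (S): for a sign $\epsilon=\epsilon_n\in\{\pm1\}$,
\begin{align*}
\max_{i\in\Vin}\Big|\sqrt{\tfrac{n\nin}{\nout}}\,y_i-\epsilon\Big|\ra0,\quad
\max_{i\in\Vout}\Big|\sqrt{\tfrac{n\nout}{\nin}}\,y_i+\epsilon\Big|\ra0.
\end{align*}
\item \textbf{Balance} (B): $\onein^T\by\ra0$ and $\oneout^T\by\ra0$, that is,
$s\ra0$.
\end{itemize}
No norm is specified for (S) in \cite{CH}. We use the uniform norm, which also
gives convergence in mean square over the nodes. In either sense (S) forces
$|s|\sim\sqrt{\nin\nout/n}$.

\begin{thm}
\label{thm_phase}
Consider the model (\ref{eqn_SBM}) and let $p^*=\min\{\pin,\pout\}$. Almost
surely, for every choice of Fiedler vectors:
\begin{enumerate}
\item[(a)] if $p<p^*$, then (S) holds;
\item[(b)] if $p>p^*$, then (B) holds;
\item[(c)] if $p=p^*\in(0,1)$, then $s/\sqrt{n}\ra0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app_phase}.
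\end{proof}

The threshold is visible in (\ref{eqn_theta}): $p<p^*$ says exactly that
$\theta_{\min}>np$. Cutting between the blocks gives a Rayleigh quotient of
about $np$, and cutting off one node gives at most about $\theta_{\min}$. The
phase is decided by which cut is cheaper. In case (a), the edge-LFVC
$(y_i-y_j)^2$ is $(1+o(1))\,n/(\nin\nout)$ on every edge between the blocks and
$o(1/n)$ on every other edge, so it ranks all the former above all the latter.

We now turn to the restricted model. The printed theorem claims that for fixed
$\pin$ there is a number $\pout^*$ such that, almost surely, (S) holds when
$\pout\leq\pout^*$ and (B) holds when $\pout>\pout^*$. However, $p=\pout$
implies $p\geq p^*$, with equality whenever $\pout\leq\pin$.

\begin{thm}
\label{thm_restricted}
Let $p=\pout\in(0,1)$ and $\alpha=c/(1+c)$. Almost surely $s/\sqrt{n}\ra0$, so
(S) fails. If $\pout>\pin$, then (B) holds almost surely. If $\pout\leq\pin$,
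then
\begin{align}
\label{eqn_false}
\liminf_{n\ra\infty}\Pr\big(|s|>\tfrac{\alpha}{2}
\text{ for every Fiedler vector}\big)>0,
\end{align}
so (B) fails, even in probability.
\end{thm}
\begin{proof}
The first two assertions are contained in Theorem~\ref{thm_phase}(b),(c). For
(\ref{eqn_false}), see Appendix~\ref{app_restricted}.
\end{proof}

Hence both conclusions fail for $0<\pout<\pin$, and no value of $\pout^*$ makes
the printed statement true. They fail along every subsequence, so a threshold
depending on $n$ does not help. A quick check is available at $\pout=\pin$,
where the graph is independent of the block labels. Averaging over the labels
gives $\E s^2=\nin\nout/(n(n-1))$, which stays away from zero. The last step of
the argument in \cite{CH} treats the Fiedler vector and the Laplacians of the
two blocks as fixed while $\pout$ varies. In the restricted model, the Laplacian
of $\Vout$ itself changes with $\pout$.

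Only the endpoints remain. The case $\pout=1>\pin$ falls under
Theorem~\ref{thm_phase}(b). When $\pout=0$ or $\pout=\pin=1$, the centered
indicator of $\Vin$ and the difference of the indicators of two nodes of $\Vout$
both give Fiedler vectors, so either conclusion can be arranged by choice. Thus
the correct form of the theorem in the restricted model has threshold $0$, with
$s/\sqrt{n}\ra0$ for all $0<\pout<1$.

\section{Greedy Removals}
\label{sec_greedy}

For completeness we consider the other guarantee of \cite{CH}, its Theorem~4.
Fix a Fiedler vector $\by$ of a graph and give each edge $(i,j)$ the weight
$(y_i-y_j)^2$. The objective $f(\cR)$ of \cite{CH} is the total weight of the
edges that meet the node set $\cR$. Let $\Ropt$ maximize $f$ among sets of $q$
nodes, and let $\widetilde{\bL}(\cR)$ be the $n\times n$ Laplacian after the
edges meeting $\cR$ are deleted.

\begin{thm}
\label{thm_greedy}
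Let $\cR_q$ be obtained by $q$ times removing a node whose remaining edges have
the largest total weight, with $\by$ held fixed. Then
\begin{align*}
f(\Ropt)-f(\cR_q)&\leq(1-1/q)^q f(\Ropt)\leq f(\Ropt)/e,\\
\lambda_2(\widetilde{\bL}(\cR_q))&\leq\lambda_2(\bL)-(1-1/e)f(\Ropt).
\end{align*}
If instead the Fiedler vector of the largest remaining component is recomputed
at each step, as in \cite[Algorithm~1]{CH}, then the first line fails for $q=7$
on arbitrarily long paths.
\end{thm}
\begin{proof}
See Appendix~\ref{app_greedy}.
\end{proof}

The positive part is the classical analysis of greedy maximum coverage
\cite{Nemhauser,Hochbaum}, and we claim no novelty for it. It is the statement
that the argument in \cite{CH} establishes.

\section{Conclusion}
\label{sec_con}
Starting from the eigenvalue equation and two elementary estimates, we proved
that the Fiedler vector separates the blocks when $p<\min\{\pin,\pout\}$ and has
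vanishing block sums when $p>\min\{\pin,\pout\}$. A community planted in a
uniform background lies exactly at the threshold, where neither conclusion
holds. These results concern fixed edge probabilities and the Fiedler vector of
the original graph. They do not address graphs of bounded average degree, such
as those simulated in \cite{CH}, or the outcome of many successive removals in
the SBM.

\appendices

\section{Proof of Lemma \ref{lem_noise}}
\label{app_noise}
Let $\bU$ be the strictly upper triangular part of $\bW$. The diagonal of $\bW$
lies in $[-1,0]$, so it suffices to treat $\bX=\bU$ and $\bX=\bU^T$. The entries
of $\bX$ are independent and centered, and each ranges over an interval of
length one. Hoeffding's inequality \cite{Hoeffding} gives, for unit vectors
$\mathbf{a},\mathbf{b}$ and $t>0$,
\begin{align}
\label{eqn_hoeffding}
\Pr(|\mathbf{a}^T\bX\mathbf{b}|\geq t)\leq 2e^{-2t^2}.
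\end{align}
The unit sphere has a $\frac14$-net of at most $9^n$ points, and $\|\bX\|$ is at
most twice the maximum of $|\mathbf{a}^T\bX\mathbf{b}|$ over the net
\cite[Ch.~4]{Vershynin}. Hence $\Pr(\|\bX\|>4\sqrt{n})\leq2\cdot81^ne^{-8n}$,
which is exponentially small.

The variables $Z_i=((\bX\onein)_i/\sqrt{n})^6$ are independent. By
(\ref{eqn_hoeffding}) their fourth moments are bounded by an absolute constant,
so $\E\big(\sum_i(Z_i-\E Z_i)\big)^4=O(n^2)$. By Markov's inequality,
$\sum_iZ_i\leq\sum_i\E Z_i+n=O(n)$ outside an event of probability $O(n^{-2})$.
This says that $\|\bX\onein\|_6^6=O(n^4)$. The same argument applies to
$\oneout$.

\section{Proof of Lemma \ref{lem_gap}}
\label{app_gap}
Fix an integer $K$, and a set $\cT$ of $\lfloor\sqrt{n}\rfloor$ nodes in a block
where $\theta_i=\theta_{\min}$. For each node of $\cT$, count its neighbors
outside $\cT$. These counts are independent (a device also used in \cite{CLO}).
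Each is a sum of independent Bernoulli variables, with mean at most
$\theta_{\min}$ and variance at least $\kappa n$, the latter owing to the edges
between the blocks. By the central limit theorem there is $\rho>0$ such that,
for large $n$, each count is at most $\theta_{\min}-K\sqrt{n}$ with probability
at least $\rho$. If one of them is, then (\ref{eqn_degree}) gives
$\gamma\geq(K-1)\sqrt{n}-1$. The probability that none is does not exceed
$(1-\rho)^{\lfloor\sqrt{n}\rfloor}$, which is summable. Now let $K\ra\infty$.

\section{Proof of Theorem \ref{thm_phase}}
\label{app_phase}
We work on the almost sure event given by the two lemmas. The rest of the proof
is deterministic.

\emph{(c)} Here $\theta_{\min}=np$, so (\ref{eqn_sum}), (\ref{eqn_norms}) and
Lemma~\ref{lem_gap} give
$|s|\leq\|\bw\|_2/\gamma=o(\sqrt{n})$.

\emph{(b)} Here $\theta_{\min}\leq np-\kappa n$. By (\ref{eqn_degree}),
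$\lambda\leq\theta_{\min}+\|\bdel\|_\infty+1=\theta_{\min}+o(n)$. So
(\ref{eqn_sum}) gives
\begin{align}
\label{eqn_b}
|s|=O(|\bw^T\by|/n).
\end{align}
If $p=1$, then $\bw=\mathbf{0}$ and we are done. Otherwise, (\ref{eqn_b}) and
(\ref{eqn_norms}) give $s=O(1)$, and hence $\|\bP\by\|_2=O(\sqrt{n})$. By
(\ref{eqn_key}),
\begin{align*}
\gamma|y_i|\leq|(\bP\by)_i|+|(\bW\by)_i|+|\delta_iy_i| .
\end{align*}
Multiplying by $|w_i|$, summing and applying H\"older's inequality,
\begin{align*}
\gamma\,|\bw^T\by|
&\leq\|\bw\|_2\big(\|\bP\by\|_2+\|\bW\|\big)+\|\bw\|_4\|\bdel\|_4\\
&=O(n^{3/2}).
\end{align*}
Lemma~\ref{lem_gap} now gives $\bw^T\by=o(n)$, and (\ref{eqn_b}) gives $s\ra0$.

\emph{(a)} The number of edges between the blocks is
$p\nin\nout+\onein^T\bW\oneout=p\nin\nout+O(n^{3/2})$. The Rayleigh quotient of
$\onein-\frac{\nin}{n}\one$ is $n/(\nin\nout)$ times this number, so
$\lambda\leq np+O(\sqrt{n})$. By (\ref{eqn_theta}), $\gamma\geq\kappa n$ for
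large $n$.

Put $z_i=(\bP\by)_i/(\theta_i-\lambda)$. The vector $\bz$ takes one value
$z_{\text{in}}$ on $\Vin$ and one value $z_{\text{out}}$ on $\Vout$. Both are
$O(n^{-1/2})$, because $|s|\leq\sqrt{n}$. By (\ref{eqn_key}),
\begin{align}
\label{eqn_a}
|y_i-z_i|\leq|(\bN\by)_i|/(\kappa n).
\end{align}
As $\|\bN\|=O(n^{2/3})$, this gives $\|\by-\bz\|_2=O(n^{-1/3})$. Since
$\bN\bz=(z_{\text{in}}-z_{\text{out}})\bw$, it follows that
\begin{align*}
\|\bN\by\|_\infty\leq\|\bN\bz\|_\infty+\|\bN\|\,\|\by-\bz\|_2=O(n^{1/3}).
\end{align*}
A second use of (\ref{eqn_a}) gives $\|\by-\bz\|_\infty=O(n^{-2/3})$. So every
entry of $\by$ is within $O(n^{-2/3})$ of the average over its block, which is
$s/\nin$ on $\Vin$ and $-s/\nout$ on $\Vout$. The condition $\|\by\|_2=1$ then
forces $|s|\sqrt{n/(\nin\nout)}\ra1$. This proves (S), with $\epsilon$ the sign
of $s$.

\section{Proof of Theorem \ref{thm_restricted}}
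\label{app_restricted}
It remains to prove (\ref{eqn_false}), so let $p=\pout\leq\pin$. We show that
each $v\in\Vout$ has probability at least $\kappa/n$ of carrying most of the
Fiedler vector and forcing $|s|>\alpha/2$. Separating one node from the rest of
the graph is a standard device; compare \cite{DLS,CLO}.

Let $\bM=\bL-np\bI+p\one\one^T$ be the Laplacian with edge weights
$\bA_{ij}-p$. It annihilates $\one$ and agrees with $\bL-np\bI$ on $\one^\perp$.
Fix $v\in\Vout$, put $m=n-1$, and let $\bM'$ be the corresponding $m\times m$
matrix of the graph $G'$ obtained by deleting $v$. Then
\begin{align}
\label{eqn_block}
\bM=\begin{bmatrix}\bM'+\diag(\bx)&-\bx\\-\bx^T&\eta\end{bmatrix},
\end{align}
where $x_j=\bA_{vj}-p$ and $\eta=\one^T\bx=d_v-mp$. The vector $\bx$ is
independent of $G'$. Set $\sigma=\sqrt{p(1-p)}$ and
\begin{align*}
b=\sigma\sqrt{m(2\log m-\log\log m)},\quad h=\sqrt{m/\log m},
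\end{align*}
so that $bh\sim\sqrt{2}\sigma m$.

We use the binomial tail estimate \cite[Sec.~VII.6]{Feller}: if $B$ is binomial
with parameters $k$ and $p$, and $t\ra\infty$ with $t=o(k^{1/6})$, then
$\Pr(B-kp\leq-t\sigma\sqrt{k})\sim e^{-t^2/2}/(t\sqrt{2\pi})$. For
$k\in\{m-1,m\}$ and fixed $a\geq0$, it gives
\begin{align}
\label{eqn_tail1}
\Pr(B-mp\leq-b-ah)&\sim\frac{e^{-\sqrt{2}a/\sigma}}{\sqrt{4\pi}\,m},\\
\label{eqn_tail2}
\Pr(B-mp\leq-0.9b)&=m^{-0.81+o(1)}.
\end{align}

\emph{Step 1: the graph without $v$.} There is a constant $C_1$ such that, for
large $n$ and with probability at least $1/2$:
\begin{enumerate}
\item[(i)] $\bM'\succeq-\beta\bI$, where $\beta=b+C_1h$;
\item[(ii)] at most $m^{1/4}$ eigenvalues of $\bM'$ are below $-0.95b$;
\item[(iii)] $\bw'=\bM'\onein$ satisfies $\|\bw'\|_2\leq C_1m$.
\end{enumerate}
The vector $\bw'$ is the vector $\bw$ of $G'$, so (iii) holds with probability
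$1-o(1)$ by Lemma~\ref{lem_noise}. For (i) and (ii), keep each edge inside
$\Vin$ independently with probability $p/\pin$. This produces an
Erd\H{o}s--R\'enyi graph with parameter $p$. Deleting edges decreases the
Laplacian, so $\bM'\succeq\diag(\bdel)-\bW$, where in this step $\bdel$ and
$\bW$ refer to the thinned graph.

Let $\cT=\{i:\delta_i\leq-0.9b\}$. By (\ref{eqn_tail1}), (\ref{eqn_tail2}),
Markov's inequality and Lemma~\ref{lem_noise}, with probability at least
$1-1/\sqrt{4\pi}-o(1)$ we have $\min_i\delta_i\geq-b$, $|\cT|\leq m^{1/4}$ and
$\|\bW\|\leq9\sqrt{m}$. Let $\bz$ be a unit vector whose part outside $\cT$ has
norm $r$. Then $\bz^T\bW\bz\leq|\cT|+3\|\bW\|r$, and so
\begin{align*}
\bz^T\bM'\bz&\geq-b+0.1br^2-m^{1/4}-27\sqrt{m}\,r\\
&\geq-b-m^{1/4}-O(m/b)=-b-O(h).
\end{align*}
This is (i). If $\bz$ vanishes on $\cT$, then
$\bz^T\bM'\bz\geq-0.9b-9\sqrt{m}\geq-0.95b$, which gives (ii) by the min-max
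principle.

\emph{Step 2: localization.} Let $K$ be a large constant, chosen in Step~3, and
put $\tau=-\beta-Kh$. By (\ref{eqn_tail1}) and independence, the event that
(i)--(iii) hold and $\eta\leq\tau$ has probability at least $\kappa/n$.
Condition on any $G'$ and any value of $\eta$ in this event. Below, $o_P(1)$
denotes convergence to zero in conditional probability, uniformly in these data
and in the choice of $\by$.

The neighborhood of $v$ is now a uniformly random set of size $d_v$. Thus
$\bx=\frac{\eta}{m}\one+\bxi$, where $\E\bxi=\mathbf{0}$ and, with $u=d_v/m$,
\begin{align*}
\E\bxi\bxi^T=\tfrac{m}{m-1}u(1-u)\big(\bI-\tfrac1m\one\one^T\big)\preceq\bI .
\end{align*}
Let $\mu$ be the least eigenvalue of $\bM$. By (\ref{eqn_block}) and (i),
$\eta-1-\sqrt{m}\leq\mu\leq\eta$. Hence $\mu\leq\tau<0$ and $\eta/\mu\ra1$, and
every Fiedler vector is an eigenvector of $\bM$ for $\mu$.

For $t\leq\tau$ let $\bR(t)=(\bM'-t\bI)^{-1}$, so that
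$\|\bR(t)\|\leq1/(-\beta-t)\leq1/(Kh)$. Put $\bR=\bR(\mu)$. From
$\bM'\one=\mathbf{0}$ and $\bM'\onein=\bw'$ we get
\begin{align}
\label{eqn_R}
\bR\one=\one/|\mu|,\qquad \bR\onein=(\onein-\bR\bw')/|\mu| .
\end{align}
Write $\by'$ for $\by$ without its entry $y_v$. The first block row of
(\ref{eqn_block}) gives
\begin{align}
\label{eqn_yprime}
\by'=y_v\bR\bx-\bR\diag(\bx)\by' .
\end{align}
Since $\mu\leq\tau$, we have $\|\bR\bxi\|_2\leq\|\bR(\tau)\bxi\|_2$. Therefore
$\|\by'\|_2\leq m^{-1/2}+\|\bR(\tau)\bxi\|_2+1/(Kh)$. By (ii),
\begin{align*}
\E\|\bR(\tau)\bxi\|_2^2\leq\tr\bR(\tau)^2
\leq\frac{m}{(0.05b)^2}+\frac{m^{1/4}}{(Kh)^2}\ra0 .
\end{align*}
So $\|\by'\|_2=o_P(1)$ and $|y_v|=1-o_P(1)$.

\emph{Step 3: the block sum.} By (\ref{eqn_R}) and (iii),
\begin{align*}
\|\bR\onein\|_2\leq\frac{\sqrt{m}}{b}+\frac{C_1m}{Kbh}=O(1).
\end{align*}
Multiply (\ref{eqn_yprime}) by $\onein^T$. The last term contributes $o_P(1)$,
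and (\ref{eqn_R}) gives
\begin{align*}
s=y_v\left(\frac{\eta\,\nin}{|\mu|\,m}+\frac{\onein^T\bxi}{|\mu|}
-\frac{\bw'^T\bR\bxi}{|\mu|}\right)+o_P(1).
\end{align*}
The first fraction tends to $-\alpha$. The second is $o_P(1)$, because
$\E|\onein^T\bxi|\leq\sqrt{m}=o(b)$. In the third, $\mu$ depends on $\bxi$. We
remove this dependence by writing $\bR=\int_{-\infty}^{\mu}\bR(t)^2dt$:
\begin{align*}
\E|\bw'^T\bR\bxi|&\leq\int_{-\infty}^{\tau}\E|\bw'^T\bR(t)^2\bxi|\,dt\\
&\leq\int_{-\infty}^{\tau}\frac{C_1m}{(\beta+t)^2}\,dt=\frac{C_1m}{Kh}.
\end{align*}
Choose $K$ so that $C_1m/(Kbh)\leq\alpha/16$ for large $n$. By Markov's
inequality, the third fraction is then at most $\alpha/4$ in absolute value with
probability at least $3/4$.

Consequently, for large $n$ and with conditional probability at least $1/2$,
every Fiedler vector has $y_v^2>1/2$ and $|s|>\alpha/2$. Unconditionally, this
event has probability at least $\kappa/(2n)$. The events for different
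$v\in\Vout$ are disjoint, since $\|\by\|_2=1$. Their union has probability at
least $\kappa\nout/(2n)$, which proves (\ref{eqn_false}).

\section{Proof of Theorem \ref{thm_greedy}}
\label{app_greedy}
Let $\cR_k$ be the set removed after $k$ steps. The surviving edges that meet
$\Ropt$ weigh at least $f(\Ropt)-f(\cR_k)$, and one of the $q$ nodes of $\Ropt$
carries at least a fraction $1/q$ of their weight. So each step multiplies
$f(\Ropt)-f(\cR_k)$ by at most $1-1/q$, which gives the first line. The second
follows from
$\lambda_2(\widetilde{\bL}(\cR_q))\leq\by^T\widetilde{\bL}(\cR_q)\by
=\lambda_2(\bL)-f(\cR_q)$.

For the last assertion, the Fiedler vector of a path on $k$ nodes is
proportional to $\cos((i-\frac12)\pi/k)$. The edge $(i,i+1)$ therefore has
weight proportional to $\sin^2(i\pi/k)$, and the edges at node $i$ have total
weight proportional to $1-\cos(\pi/k)\cos((2i-1)\pi/k)$. For odd $k\geq3$ this
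is largest only at the middle node. On a path with $8\ell-1$ nodes,
$\ell\geq2$, the recomputing algorithm thus removes $4\ell$, then $2\ell$ and
$6\ell$, then $\ell,3\ell,5\ell$ and $7\ell$. Up to a common factor, the value
of $f$ on these nodes tends to $2\sum_{j=1}^7\sin^2(j\pi/8)=8$ as
$\ell\ra\infty$, while its value on the seven nodes $4\ell+2j$, $|j|\leq3$,
tends to $14$. Finally, $8/14<1-1/e$.

\end{document}
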